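# A short proof of the CoVaR asymptotics for regularly varying risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** CoVaR measures how stress on one financial position affects a high quantile of another. For pairs that are regularly varying on the positive quadrant and on its interior after a marginal transformation, Das and Fasen-Hartmann expressed extreme CoVaR through Value-at-Risk and the inverse of a joint tail function. Their theorem requires that a normalized level stays away from the endpoints of its range, or that the inverses converge uniformly near the endpoint approached. We prove this theorem, with one misprint corrected, by comparing monotone functions at two points. The proof uses neither Pólya's theorem nor a convergence theorem for inverses, and it allows the margins to have atoms. We also give a direct proof of their tail asymptotics for bipartite networks, under the same regular variation, independence, moment and boundary conditions.

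*AMS subject classifications:* Primary 62G32, 91G70; secondary 60G70, 91G45.

*Keywords:* bipartite graph, CoVaR, generalized inverse, heavy tails, risk contagion.

## 1. Introduction

Since the crisis of 2007–2009, the spread of losses between financial institutions has been a central concern in risk management. Common asset holdings are one channel for it. If $q$ banks hold $d$ assets with losses $\boldsymbol Z$, and a $q\times d$ matrix $\boldsymbol A$ records the holdings, then the banks lose $\boldsymbol X=\boldsymbol A\boldsymbol Z$. To assess contagion one has to find the joint tail of $\boldsymbol X$ and convert it into a conditional risk measure. This conversion is our main subject.

For random variables $Y_1,Y_2$ and levels $p,\gamma\in(0,1)$, the relevant measures are

$$
\begin{aligned}
\mathrm{VaR}_\gamma(Y_j)&:=\inf\{x\in\mathbb R:\mathbb P(Y_j>x)\le\gamma\},\\
\mathrm{CoVaR}_{p|\gamma}(Y_1|Y_2)&:=\inf\{x\in\mathbb R:\mathbb P(Y_1>x\mid Y_2>\mathrm{VaR}_\gamma(Y_2))\le p\}.
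\end{aligned}
\tag{1.1}
$$

CoVaR goes back to [1], and conditioning on an exceedance to [8]. Its behavior in heavy-tailed bipartite markets was studied in [10]. Das and Fasen-Hartmann [5, Theorem 3.1] obtained one asymptotic formula covering both asymptotically dependent and asymptotically independent pairs, and the CoVaR computations in their paper rest on it. Related approximations, under additional smoothness and rate conditions, appear in [12] for asymptotic dependence and in [14, 15] for asymptotic independence.

The proof in [5] reduces to equal margins and writes CoVaR through the inverse of a rescaled conditional tail $h_\gamma$, which has a limit $h$. Most of the work lies in [5, Lemma 3.3], on locally uniform convergence of the inverses. There, pointwise convergence of the inverses is quoted from [7], the inverses are reparametrized and normalized into distribution functions, Pólya's theorem is applied, and the normalization is removed again.

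In this paper we keep the scaling identity of [5] and omit both the reduction and that lemma. Along a subsequence the level converges, and if its limit is interior, two fixed points enclose both the exact quantile and its approximation. The only input is the pointwise limit $h_\gamma\to h$, which is stated without proof in [5]. For continuous margins it is the definition of regular variation. We also verify it for margins with atoms, where the equality in distribution used in the reduction of [5] can fail.

The underlying devices are classical. The two-point comparison is the textbook argument for convergence of quantiles, applied here with a moving level; see [13, Sections 0.1 and 0.2] and [7, Lemma 1.1.1]. Subsequences and monotonicity are also used for CoVaR in [14, Lemma 2].

Section 2 collects the facts on regular variation that we need, and Section 3 contains the CoVaR theorem. Section 4 treats the other theorem of [5], on the joint tail of $\boldsymbol A\boldsymbol Z$, and is independent of Section 3. Section 5 concludes, and the proofs are in the appendices.

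**Notations.** We write $\mathbb I_d=\{1,\dots,d\}$ and $\mathbb R_+=[0,\infty)$. The ordered coordinates of $\boldsymbol z\in\mathbb R_+^d$ are $z_{(1)}\ge\dots\ge z_{(d)}$. For a distribution function or scaling function $F$, put $F^\leftarrow(u)=\inf\{x:F(x)\ge u\}$. The relation $f\sim g$ means $f/g\to1$. References to statements in [5] are to its arXiv version.

## 2. Multivariate heavy tails

A positive measurable function $f$ belongs to $\mathcal{RV}_\beta$ if $f(cx)/f(x)\to c^\beta$ as $x\to\infty$ for every $c>0$. If $b\in\mathcal{RV}_{1/\alpha}$ with $\alpha>0$, then $b^\leftarrow\in\mathcal{RV}_\alpha$ and $b(b^\leftarrow(x))\sim b^\leftarrow(b(x))\sim x$; see [3, Theorem 1.5.12]. We work on the cones

$$\mathbb E_d^{(i)}=\{\boldsymbol z\in\mathbb R_+^d:z_{(i)}>0\},\qquad i\in\mathbb I_d .$$

A set is *bounded away from* $\{z_{(i)}=0\}$ if $z_{(i)}$ has a positive lower bound on it.

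**Definition 2.1.** Let $\alpha>0$ and $b\in\mathcal{RV}_{1/\alpha}$. Let $\mu$ be a non-null Borel measure on $\mathbb E_d^{(i)}$ that is finite on sets bounded away from $\{z_{(i)}=0\}$. We write $\boldsymbol Z\in\mathcal{MRV}(\alpha,b,\mu,\mathbb E_d^{(i)})$ if

$$t\,\mathbb P(\boldsymbol Z\in b(t)B)\to\mu(B),\qquad t\to\infty, \tag{2.1}$$

for every such Borel set $B$ with $\mu(\partial B)=0$. For a vector with signed components, the definition is applied to its positive part.

The measure satisfies $\mu(cB)=c^{-\alpha}\mu(B)$ for $c>0$, and (2.1) has the standard equivalent form

$$b^\leftarrow(x)\,\mathbb P(\boldsymbol Z\in xB)\to\mu(B),\qquad x\to\infty; \tag{2.2}$$

see [11, Section 3].

**Remark 2.2.** Homogeneity has two consequences that we use without further mention.

(a) The set $\{z_{(i)}>1\}$ has positive mass, because countably many of its dilates cover the cone.

(b) Let $f$ be continuous and homogeneous of order one, with $0\le f(\boldsymbol z)\le cz_{(i)}$ for some $c$. The sets $\{f=u\}$, $u\ge1$, are disjoint, lie in a set of finite mass, and have masses $u^{-\alpha}\mu(f=1)$. They are therefore null, so (2.2) applies to $\{f>u\}$ and $\{f\ge u\}$ for all $u>0$. This covers the rectangles and half-spaces used below.

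## 3. Measuring CoVaR

Let $(Y_1,Y_2)$ have margins $F_1,F_2$, and put

$$Y_2':=F_1^\leftarrow(F_2(Y_2)),\qquad t_\gamma:=\mathrm{VaR}_\gamma(Y_1),\qquad s_\gamma:=\mathrm{VaR}_\gamma(Y_2).$$

The following is [5, Theorem 3.1], with the correction explained in Remark 3.3(a). Appendix A contains the proofs for this section.

**Theorem 3.1.** *Suppose $(Y_1,Y_2')\in\mathcal{MRV}(\alpha_i,b_i,\mu_i',\mathbb E_2^{(i)})$ for $i=1,2$. Define*

$$
\begin{aligned}
h(y)&:=\mu_2'\big((y,\infty)\times(1,\infty)\big), && y>0,\\
h_\gamma(y)&:=\gamma\, b_2^\leftarrow(t_\gamma)\,\mathbb P(Y_1>yt_\gamma\mid Y_2>s_\gamma), && y\in\mathbb R,
\end{aligned}
\tag{3.1}
$$

*and $h_\gamma^\leftarrow(v):=\inf\{y:h_\gamma(y)\le v\}$. Let $r:=\lim_{y\downarrow0}h(y)\in(0,\infty]$, and assume:*

(i) *for some $l\ge0$, the map $h:(l,\infty)\to(0,r)$ is continuous and strictly decreasing, with inverse $h^{-1}$;*

(ii) *$g:(0,1)\to(0,\infty)$ is measurable and $w_\gamma:=g(\gamma)\,\gamma\, b_2^\leftarrow(t_\gamma)\in(0,r)$.*

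*Assume also that one of the following holds as $\gamma\downarrow0$:*

(a) *$0<\liminf w_\gamma\le\limsup w_\gamma<r$;*

(b) *$w_\gamma\to0$, and $h_\gamma^\leftarrow/h^{-1}\to1$ uniformly on $(0,R]$ for some $R\in(0,r)$;*

(c) *$w_\gamma\to r$, and $h_\gamma^\leftarrow/h^{-1}\to1$ uniformly on $[L,r)$ for some $L\in(0,r)$.*

*Then, for every $0<\upsilon<1$,*

$$\mathrm{CoVaR}_{\upsilon g(\gamma)|\gamma}(Y_1|Y_2)\sim\mathrm{VaR}_\gamma(Y_1)\,h^{-1}(\upsilon w_\gamma),\qquad\gamma\downarrow0. \tag{3.2}$$

Regular variation enters the proof only through the next statement.

**Lemma 3.2.** *Under the regular variation assumptions of Theorem 3.1, $t_\gamma\to\infty$ and $h_\gamma(y)\to h(y)$ for every $y>0$ as $\gamma\downarrow0$.*

**Remark 3.3.** We comment on the formulation and the assumptions.

(a) In [5], the conditioning event in $h_\gamma$ is printed as $\{Y_2>t_\gamma\}$. The proof there uses $h_\gamma$ only for equal margins, where it agrees with (3.1). For unequal margins, the printed formula contradicts the limit $h_\gamma\to h$ asserted in the same theorem. Indeed, if $Y_1$ is standard Pareto, $Y_2=2Y_1$ and $b_2(t)=t$, it gives $h_\gamma(1)\to1/2$, whereas $h(1)=1$. We therefore condition on the event that defines CoVaR.

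(b) Suppose both margins are continuous. Then $\{Y_2>s_\gamma\}$ and $\{Y_2'>t_\gamma\}$ agree almost surely with $\{F_2(Y_2)>1-\gamma\}$, which has probability $\gamma$. Hence
$$h_\gamma(y)=b_2^\leftarrow(t_\gamma)\,\mathbb P(Y_1>yt_\gamma,\,Y_2'>t_\gamma),$$
and Lemma 3.2 is just (2.2). In this case regular variation on $\mathbb E_2^{(2)}$ suffices.

(c) If $r<\infty$, the proof does not use the uniformity in condition (c). If $r=\infty$, that uniformity cannot hold on all of $[L,\infty)$, because $h_\gamma\le\gamma b_2^\leftarrow(t_\gamma)$. The proof uses it only at $\upsilon w_\gamma$. It thus also covers the weaker condition of uniformity on $[L,\gamma b_2^\leftarrow(t_\gamma))$, provided the CoVaR level satisfies $\upsilon g(\gamma)<1$.

Although the proof of Theorem 3.1 does not need this fact, assumption (i) never has to be checked.

**Proposition 3.4.** *If $(Y_1,Y_2')\in\mathcal{MRV}(\alpha_2,b_2,\mu_2',\mathbb E_2^{(2)})$, then assumption (i) of Theorem 3.1 holds.*

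By contrast, the uniformity in condition (b) cannot be dropped.

**Example 3.5.** Let $Y_1=Y_2=U^{-1}\log(e/U)$ with $U$ uniform on $(0,1)$. Take $b_2(t)=t\log(et)$ for $t\ge1$ and $g(\gamma)=\gamma$. Then $t_\gamma=\gamma^{-1}\log(e/\gamma)$, $h(y)=\min(1,1/y)$ and $w_\gamma=\gamma\to0$. However,

$$\mathrm{CoVaR}_{\upsilon\gamma|\gamma}(Y_1|Y_2)=t_{\upsilon\gamma^2}\sim2\,t_\gamma\,h^{-1}(\upsilon\gamma),$$

so (3.2) fails by a factor of two.

## 4. Joint tails in a bipartite network

We return to $\boldsymbol X=\boldsymbol A\boldsymbol Z$, where $\boldsymbol A\in\mathbb R_+^{q\times d}$ and $\boldsymbol Z\in\mathbb R_+^d$ are random. Fix $k\in\mathbb I_q$ and, following [6], set

$$\tau_i(\boldsymbol A):=\sup_{\boldsymbol z\in\mathbb E_d^{(i)}}\frac{(\boldsymbol A\boldsymbol z)_{(k)}}{z_{(i)}}\in[0,\infty],\qquad i\in\mathbb I_d.$$

Since $\tau_1(\boldsymbol A)<\infty$, the events $\Omega_i:=\{\max\{j:\tau_j(\boldsymbol A)<\infty\}=i\}$ partition the sample space. Write

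$$\mathbf E_i[\,\cdot\,]:=\mathbf E[\,\cdot\,\mathbf 1_{\Omega_i}],\qquad \nu_i(C):=\mathbf E_i\big[\mu_i(\boldsymbol A^{-1}(C))\big],\qquad i^*:=\min\{i:\mathbb P(\Omega_i)>0\},$$

where $\mu_i$ is the limit measure of $\boldsymbol Z$ on $\mathbb E_d^{(i)}$ and preimages are taken in $\mathbb R_+^d$.

**Theorem 4.1.** *Let $\boldsymbol A$ and $\boldsymbol Z$ be independent, and let $C\subset\mathbb E_q^{(k)}$ be a Borel set bounded away from $\{x_{(k)}=0\}$. Assume, for every $i\in\mathbb I_d$:*

(i) *$\boldsymbol Z\in\mathcal{MRV}(\alpha_i,b_i,\mu_i,\mathbb E_d^{(i)})$, and $b_i(t)/b_{i+1}(t)\to\infty$ if $i<d$;*

(ii) *$\mathbf E_i[\mu_i(\partial\boldsymbol A^{-1}(C))]=0$;*

(iii) *$\mathbf E_i[\tau_i(\boldsymbol A)^{\alpha_i+\delta}]<\infty$ for some $\delta>0$.*

*Then the following hold as $t\to\infty$.*

(a) *We have $b_{i^*}^\leftarrow(t)\,\mathbb P(\boldsymbol X\in tC)\to\nu_{i^*}(C)$. If $\nu_{i^*}$ is non-null on $\mathbb E_q^{(k)}$, then $\boldsymbol X\in\mathcal{MRV}(\alpha_{i^*},b_{i^*},\nu_{i^*},\mathbb E_q^{(k)})$.*

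(b) *If $i^*\le j\le d$ and $\boldsymbol A^{-1}(C)=\emptyset$ on $\Omega_i$ for $i^*\le i<j$, then $b_j^\leftarrow(t)\,\mathbb P(\boldsymbol X\in tC)\to\nu_j(C)$.*

**Remark 4.2.** This contains [5, Theorem 4.3], which is deduced there from [6]. In that statement, $j$ is the first index with $\nu_j(C)>0$, or $d$ if there is none. The result extends Breiman's theorem [4] and its multivariate versions [2, 9]. Appendix B proves it by the familiar method for such results, namely conditioning on the multiplier and applying dominated convergence with Potter's bound.

## 5. Conclusion

Under the assumptions of Theorem 3.1, the CoVaR formula of [5] follows from two facts.

(i) CoVaR equals $\mathrm{VaR}_\gamma(Y_1)$ times a generalized inverse of $h_\gamma$.

(ii) At an interior level, that inverse is located by the limits of $h_\gamma$ at two points.

At the extreme levels $0$ and $\infty$, uniformity remains a hypothesis, as in [5], and has to be checked for the model at hand.

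## References

[1] Adrian, T. and Brunnermeier, M. K. (2016). CoVaR. *Amer. Econ. Rev.* **106** 1705–1741.

[2] Basrak, B., Davis, R. A. and Mikosch, T. (2002). Regular variation of GARCH processes. *Stochastic Process. Appl.* **99** 95–115.

[3] Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1989). *Regular Variation.* Cambridge University Press.

[4] Breiman, L. (1965). On some limit theorems similar to the arc-sin law. *Theory Probab. Appl.* **10** 323–331.

[5] Das, B. and Fasen-Hartmann, V. (2025). Measuring risk contagion in financial networks with CoVaR. *Finance Stoch.* **29** 707–755. arXiv:2309.15511.

[6] Das, B., Fasen-Hartmann, V. and Klüppelberg, C. (2022). Tail probabilities of random linear functions of regularly varying random vectors. *Extremes* **25** 721–758.

[7] de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction.* Springer.

[8] Girardi, G. and Ergün, A. T. (2013). Systemic risk measurement: Multivariate GARCH estimation of CoVaR. *J. Bank. Finance* **37** 3169–3180.

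[9] Janssen, A. and Drees, H. (2016). A stochastic volatility model with flexible extremal dependence structure. *Bernoulli* **22** 1448–1490.

[10] Kley, O., Klüppelberg, C. and Reinert, G. (2018). Conditional risk measures in a bipartite market structure. *Scand. Actuar. J.* **2018** 328–355.

[11] Lindskog, F., Resnick, S. I. and Roy, J. (2014). Regularly varying measures on metric spaces: Hidden regular variation and hidden jumps. *Probab. Surv.* **11** 270–314.

[12] Nolde, N., Zhou, C. and Zhou, M. (2022). An extreme value approach to CoVaR estimation. arXiv:2201.00892.

[13] Resnick, S. I. (1987). *Extreme Values, Regular Variation, and Point Processes.* Springer.

[14] Wang, Z., Liu, Y. and Li, D. (2026). CoVaR under asymptotic independence. arXiv:2602.10484.

[15] Zhong, Q. (2026). Estimations of extreme CoVaR and CoES under asymptotic independence. arXiv:2601.12031.

## Appendix A. Proofs of Section 3

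**Proof of Theorem 3.1.** Put $u_\gamma:=\upsilon w_\gamma$. For small $\gamma$ we have $t_\gamma>0$, and substituting $x=yt_\gamma$ in (1.1) gives

$$\mathrm{CoVaR}_{\upsilon g(\gamma)|\gamma}(Y_1|Y_2)=t_\gamma\,h_\gamma^\leftarrow(u_\gamma).$$

We must show that $h_\gamma^\leftarrow(u_\gamma)/h^{-1}(u_\gamma)\to1$. By compactness of $[0,\infty]$, it suffices to do so along sequences $\gamma\downarrow0$ on which $u_\gamma$ has a limit $u\in[0,\upsilon r]$.

If $u=0$ we are in case (b), and if $u=\infty$ we are in case (c). In either case the assumed uniform convergence gives the claim.

Otherwise $0<u<r$. Choose $l<y_1<h^{-1}(u)<y_2$, so that $h(y_1)>u>h(y_2)$. By Lemma 3.2, eventually

$$h_\gamma(y_1)>u_\gamma>h_\gamma(y_2)\qquad\text{and}\qquad h(y_1)>u_\gamma>h(y_2).$$

Both functions are non-increasing, so $h_\gamma^\leftarrow(u_\gamma)$ and $h^{-1}(u_\gamma)$ both lie in $[y_1,y_2]$. Letting $y_1,y_2\to h^{-1}(u)>0$ shows that their ratio tends to $1$. ∎

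**Proof of Lemma 3.2.** Write $t=t_\gamma$, $s=s_\gamma$ and $G(x):=\mathbb P(Y_2'>x)$. Every distribution function $F_2$ satisfies $\mathbb P(F_2(Y_2)\le p)\le p$ for $p\in[0,1]$, so

$$G(x)=\mathbb P\big(F_2(Y_2)>F_1(x)\big)\ge\mathbb P(Y_1>x). \tag{A.1}$$

By (2.2), $\mu_1'(z_2>1)\ge\mu_1'(z_1>1)$. These masses cannot both vanish, so the first is positive and $G\in\mathcal{RV}_{-\alpha_1}$. In particular $G>0$. The equality in (A.1) then forces $F_1<1$ everywhere, and hence $t\to\infty$.

Fix $\lambda>1$ and take $\gamma$ so small that $t>0$ and $G(\lambda t)<G(t)$. The non-decreasing map $\varphi:=F_1^\leftarrow\circ F_2$ is at most $t$ on $(-\infty,s)$, where $F_2<1-\gamma$. It is at least $t$ on $[s,\infty)$, where $F_2\ge1-\gamma$. Moreover $\varphi(s)\le\lambda t$, since otherwise $Y_2'=\varphi(Y_2)$ would never fall in $(t,\lambda t]$. Therefore

$$\{Y_2'>\lambda t\}\subseteq\{Y_2>s\}\subseteq\{Y_2\ge s\}\subseteq\{Y_2'>t/\lambda\}.$$

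Fix $y>0$ and let $K(x):=\mathbb P(Y_1>yx,\,Y_2'>x)$. Since $\mathbb P(Y_2>s)\le\gamma\le\mathbb P(Y_2\ge s)$, these inclusions give

$$\frac{G(\lambda t)}{G(t/\lambda)}\le\frac{\mathbb P(Y_2>s)}{\gamma}\le1,\qquad K(\lambda t)\le\mathbb P(Y_1>yt,\,Y_2>s)\le K(t/\lambda).$$

As $\gamma\downarrow0$, the leftmost ratio tends to $\lambda^{-2\alpha_1}$. By (2.2), $b_2^\leftarrow(t)K(ct)\to c^{-\alpha_2}h(y)$ for every $c>0$. Letting $\lambda\downarrow1$, we obtain

$$h_\gamma(y)=\frac{\gamma}{\mathbb P(Y_2>s)}\;b_2^\leftarrow(t)\,\mathbb P(Y_1>yt,\,Y_2>s)\to h(y).\qquad∎$$

**Proof of Proposition 3.4.** The function $h$ is finite and non-increasing, with $h(1)>0$ and $h(y)\to0$ as $y\to\infty$. Homogeneity gives $\lambda^{-\alpha_2}h(y)\le h(\lambda y)\le h(y)$ for $\lambda>1$, so $h$ is positive and continuous.

Suppose $h(y)=h(y')$ with $y<y'$. Then the strip $S=(y,y']\times(1,\infty)$ is null, and so is $(cy,cy']\times(1,\infty)\subseteq cS$ for $0<c\le1$. With $c=(y/y')^n$, $n\ge0$, these strips cover $(0,y']\times(1,\infty)$, whence $h(y')=r$. Thus $h$ is strictly decreasing wherever it is below $r$, and (i) holds with $l=\inf\{y>0:h(y)<r\}$. ∎

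## Appendix B. Proofs of Section 4

We use Potter's bound [3, Theorem 1.5.6]: if $T\in\mathcal{RV}_{-\alpha}$ and $\delta>0$, there is an $x_0>0$ such that $T(x)\le2(t/x)^{\alpha+\delta}T(t)$ whenever $t\ge x\ge x_0$.

**Proof of Theorem 4.1.** For a deterministic matrix $M$, put $p_t(M):=\mathbb P(M\boldsymbol Z\in tC)$. By independence,

$$\mathbb P(\boldsymbol X\in tC)=\sum_{i=1}^d\mathbf E_i[p_t(\boldsymbol A)]. \tag{B.1}$$

Choose $\varepsilon>0$ with $x_{(k)}\ge\varepsilon$ on $C$. On $\Omega_i$, the inequality $(\boldsymbol A\boldsymbol z)_{(k)}\le\tau_i(\boldsymbol A)z_{(i)}$ extends by continuity to all of $\mathbb R_+^d$. With $a_i:=1+\tau_i(\boldsymbol A)/\varepsilon$, it gives

$$\boldsymbol A^{-1}(C)\subseteq\{z_{(i)}\ge1/a_i\}\qquad\text{on }\Omega_i. \tag{B.2}$$

Let $T(x):=\mathbb P(Z_{(i)}\ge x)$. By (2.2), $b_i^\leftarrow(x)T(x)$ has a finite positive limit, so $T\in\mathcal{RV}_{-\alpha_i}$. Using $T\le1$ and Potter's bound, we get on $\Omega_i$, for $t\ge x_0$,

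$$p_t(\boldsymbol A)\le T(t/a_i)\le\frac{T(\max(t/a_i,x_0))}{T(x_0)}\le\frac{2\,a_i^{\alpha_i+\delta}}{T(x_0)}\,T(t). \tag{B.3}$$

By (iii), $a_i^{\alpha_i+\delta}$ is integrable on $\Omega_i$. Hence the $i$-th term of (B.1) is $O(1/b_i^\leftarrow(t))$.

(b) The terms of (B.1) with $i<j$ vanish. For $i>j$, put $u=b_j^\leftarrow(t)$. Then $b_i(u)=o(t)$ by (i), so $u\sim b_i^\leftarrow(b_i(u))=o(b_i^\leftarrow(t))$. These terms are therefore $o(1/b_j^\leftarrow(t))$. For the remaining term, (ii), (B.2) and (2.2) yield

$$b_j^\leftarrow(t)\,p_t(\boldsymbol A)\to\mu_j(\boldsymbol A^{-1}(C))\qquad\text{almost surely on }\Omega_j.$$

Dominated convergence with the bound (B.3) proves (b). Assumption (ii) was used only for $i=j$.

(a) The limit is (b) with $j=i^*$. Now let $C$ be any Borel set bounded away from $\{x_{(k)}=0\}$. By (B.2) and homogeneity,

$$\nu_{i^*}(C)\le\mu_{i^*}(z_{(i^*)}\ge1)\,\mathbf E_{i^*}\big[a_{i^*}^{\alpha_{i^*}}\big]<\infty.$$

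If $\nu_{i^*}(\partial C)=0$, then (ii) holds for $i=i^*$, because $\partial\boldsymbol A^{-1}(C)\subseteq\boldsymbol A^{-1}(\partial C)$. The limit thus holds for every such $C$. When $\nu_{i^*}$ is non-null, this is regular variation of $\boldsymbol X$ in the form (2.2). ∎
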